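# On the Label–Sample Complexity of Multiclass Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zou, Gong and Liu (2026) proved that the DS-dimension characterizes PAC learnability of multiclass partial concept classes. We extend their characterization to the setting where undefined values must be filled in with at most $k$ labels. For classes of DS-dimension $d$ with $n$ points and $q$ labels, we determine the worst-case sample complexity up to constant factors in three regimes. Its dimension term is $\Theta(d+n/\log 2k)$ for $k<q$, it is $\Theta(d\log(qn/d))$ over a wide intermediate range of $k$, and it is $\Theta(d)$ for $k\ge 2^{n/d}$. We also show that keeping the dimension at $O(d)$ takes $2^{(n/d)^{1-o(1)}}$ labels in the worst case, even for binary classes. The previous lower bound, for $d=1$, was quasi-polynomial in $n$. Our bound for $d=1$ holds for a class that can be learned without error from one example.

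## 1. Introduction

A partial concept is undefined on inputs that the data are assumed to avoid (Alon et al., 2021). Xu et al. (2026) proved that a multiclass partial class is PAC learnable exactly when its DS-dimension $d$ is finite, with realizable sample complexity $\tilde O((d^{3/2}+\ln(1/\delta))/\varepsilon)$. They also showed that a *disambiguation*, which fills in the undefined values, may preserve learnability with infinitely many labels and lose it with two. This leaves the sample complexity between these extremes undetermined.

> **Question 1.** *What sample complexity does DS-dimension $d$ guarantee when only $k$ labels are available for disambiguation?*

Consider classes with $n$ points and $q$ labels, and put $\rho=n/d$. The worst-case answer is $\Theta((\Delta+\ln(1/\delta))/\varepsilon)$, where Theorem 4.1 gives the following values of $\Delta$. In the middle row, $\eta\in(0,1/4]$ is any constant and $d\ge\log(1/\eta)$.

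| Label budget | $\Delta$ |
|---|---|
| $k<q$ | $\Theta(d+n/\log 2k)$ |
| $\max\{q,\rho^\eta\}\le k\le 2^{\rho^{1-\eta}/\log^2 q}$ | $\Theta_\eta(d\log(q\rho))$ |
| $k\ge 2^\rho$ | $\Theta(d)$ |

Throughout the middle range, more labels help by at most a constant factor. The factor $\log q$, which is absent from the theorem of Xu et al., is unavoidable there. The last row raises a second question.

> **Question 2.** *How many labels are needed to keep the optimal rate of the partial class?*

For $d=1$, Xu et al. showed that reaching DS-dimension $\lambda$ can require $n^{\Omega((\log n)/\lambda)}$ labels. We prove that the answer is $2^{n^{1-o(1)}}$ whenever $2\le\lambda=o(\log n/\log\log n)$, and we prove the corresponding statement for every $d$.

Our contribution is the dependence on the label budget. With unlimited labels, the improvement from $d^{3/2}$ to $d$ already follows from Pabbaraju (2024; 2026a), and we do not claim it as new.

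### 1.1. Related Works

**Multiclass PAC learning.** Daniely & Shalev-Shwartz (2014) introduced the DS-dimension, and Brukhim et al. (2022) proved that it characterizes learnability of total classes. Building on Hanneke et al. (2026), Pabbaraju (2026a) obtained the optimal realizable rate. Together with Cohen et al. (2025), this also gives the agnostic rate up to logarithmic factors.

**Partial concept classes.** Kalavasis et al. (2022) treated partial classes with finitely many labels. Alon et al. (2021) found classes of VC-dimension one whose binary disambiguations all have superpolynomial size. Pabbaraju (2026b) sharpened the size bound to $n^{\Omega(\log n)}$. The label lower bound of Xu et al. comes from this size bound. That route cannot go beyond quasi-polynomial, because a disambiguation of size $n^{O(\log n)}$ always exists (Alon et al., 2021, Theorem 12). Cheung et al. (2023) and Bourneuf et al. (2026) gave further obstructions to binary disambiguation, and the latter's examples include classes of Littlestone dimension one.

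**Sources of our techniques.** Labels that reveal information about the concept appear in Daniely et al. (2011). Pabbaraju (2024) and Xu et al. use them for disambiguation. Our minimax and sparse voting step follows Moran & Yehudayoff (2016). Our lower bound makes an independent binary choice in each of many gadgets, an idea related to the partial binary blow-up of Fox & Zhao (2021). Our geometric construction uses the sphere method of Behrend (1946), in the spirit of the induced matchings of Ruzsa & Szemerédi (1978) and Alon et al. (2012).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

### 2.1. Partial Classes and Label Budgets

A partial concept is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$, with support $\operatorname{supp}(h)=\{x:h(x)\ne\star\}$. For a partial class $\mathbb H$ and a finite set $T$, let $\mathbb H|_T\subseteq\mathcal Y^T$ consist of the restrictions of those concepts whose support contains $T$.

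**Definition 2.1** (Dimensions). A *pseudo-cube* on $T$ is a finite nonempty $C\subseteq\mathcal Y^T$ such that, for all $c\in C$ and $x\in T$, some $c'\in C$ differs from $c$ exactly at $x$. The DS-dimension $\mathrm{DS}(\mathbb H)$ is the supremum of $|T|$ over sets $T$ for which $\mathbb H|_T$ contains a pseudo-cube. The Natarajan dimension $\mathrm{Ndim}(\mathbb H)$ is defined in the same way, with products of two-element sets in place of pseudo-cubes.

Thus $\mathrm{Ndim}\le\mathrm{DS}$, and for two labels both equal the VC-dimension.

**Definition 2.2** (Label budget). A *disambiguation* assigns to each $h\in\mathbb H$ a total function $\bar h$ that agrees with $h$ on $\operatorname{supp}(h)$. We write $\bar{\mathbb H}=\{\bar h:h\in\mathbb H\}$. It is a *$k$-disambiguation* if
$$\big|\{\bar h(x):h\in\mathbb H,\ x\notin\operatorname{supp}(h)\}\big|\le k.$$
These off-support labels may lie inside or outside $\mathcal Y$. Let $\mathrm{DS}_k(\mathbb H)$ be the least DS-dimension of a $k$-disambiguation. The *disambiguation number* $\mathfrak D_s(\mathbb H)$ of Xu et al. is the least $k$ with $\mathrm{DS}_k(\mathbb H)\le s$.

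Our main quantity is
$$\Delta(n,d,q,k)=\max\big\{\mathrm{DS}_k(\mathbb H):\ \mathbb H\subseteq([q]\cup\{\star\})^{[n]},\ \mathrm{DS}(\mathbb H)\le d\big\}.$$
Throughout, $d\ge1$, $q\ge2$ and $k\ge1$ are integers, and $\rho=n/d\ge2$.

### 2.2. PAC Learning under a Label Budget

The realizable sample complexity of a class is the least number of i.i.d. examples with which some learner has error at most $\varepsilon$, with probability at least $1-\delta$, on every realizable distribution. The agnostic version asks for excess error at most $\varepsilon$ on every distribution. Let $\mathcal M^{(k)}_{re}(\mathbb H)$ and $\mathcal M^{(k)}_{ag}(\mathbb H)$ be the minima of these quantities over all $k$-disambiguations of $\mathbb H$. We assume that $\varepsilon$ and $\delta$ are below a small absolute constant, and we use three known results.

**Theorem 2.3** (Upper bounds: Pabbaraju, 2026a; Cohen et al., 2025. Lower bounds: Hanneke et al., 2024; Daniely et al., 2011). *A total class of DS-dimension $s$ has realizable sample complexity $O((s+\ln(1/\delta))/\varepsilon)$, and this is tight if $s\ge2$. Its agnostic sample complexity is $\tilde O((s+\ln(1/\delta))/\varepsilon^2)$. If its Natarajan dimension is $s'\ge1$, its agnostic sample complexity is $\Omega((s'+\ln(1/\delta))/\varepsilon^2)$.*

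**Theorem 2.4** (Pabbaraju, 2026a, Theorem 1, in its one-inclusion orientation form). *Let $A$ be finite and let $V\subseteq[q]^A$ have DS-dimension at most $d$. There is a rule that guesses $v(x)$ from $x$ and $v|_{A\setminus\{x\}}$ and, for every $v\in V$, errs for at most $d$ points $x\in A$.*

**Theorem 2.5** (Haussler & Long, 1995). *A total class with $n$ points, at most $K$ labels, and Natarajan dimension at most $s\in(0,n]$ has at most $\sum_{i\le s}\binom ni\binom K2^i\le(enK^2/s)^s$ members.*

## 3. A Motivating Phenomenon

The disambiguation paradox of Xu et al. exhibits a learnable class for which two labels do not suffice. The next theorem shows that the class can be trivial to learn while almost exponentially many labels are necessary.

**Theorem 3.1** (One example, almost exponentially many labels). *There is a binary partial class on $\mathbb N$ such that:*

- *it can be learned with zero error from a single example;*
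- *every disambiguation of finite DS-dimension uses at least $2^{n^{1-o(1)}}$ off-support labels on $[n]$.*

The proof is in Appendix D. Each point of this class belongs to a small gadget, and a concept reveals part of each of many disjoint gadgets. A total class with few labels and low dimension has too few members to track which parts are revealed. It must therefore label most gadgets completely, and the completed gadgets contain large shattered sets.

## 4. The DS Characterization under a Label Budget

**Theorem 4.1** (Main theorem). *Write $\Delta=\Delta(n,d,q,k)$.*

*(a) We always have $d\le\Delta\le d+\lceil n/\lfloor\log 2k\rfloor\rceil$. In particular, $\Delta\le2d$ if $k\ge2^\rho$. If $k<q$, then*
$$\Delta=\Theta\Big(d+\frac n{\log 2k}\Big).$$

*(b) Fix $\eta\in(0,1/4]$. If $d\ge\log(1/\eta)$, $k\ge\max\{q,\rho^\eta\}$ and $\log^2q\cdot\log k\le\rho^{1-\eta}$, then*
$$\Delta=\Theta_\eta\big(d\log(q\rho)\big).$$

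*(c) There is an absolute constant $C_0$ with the following property. For every integer $\lambda\ge1$, some binary partial class on $[n]$ of DS-dimension at most $d$ has $\mathrm{DS}_k>\lambda d$ for all $k$ with*
$$\log(k+2)<\rho\,\exp\Big(-C_0\sqrt{\lambda\ln(2\lambda)\ln\rho}\Big).$$

All of our lower bounds are proved for the Natarajan dimension of the disambiguation. Theorem 2.3 therefore gives the following.

**Corollary 4.2** (Sample complexity). *Let $d\ge2$, and take maxima over the classes in the definition of $\Delta$. Then*
$$\max_{\mathbb H}\mathcal M^{(k)}_{re}(\mathbb H)=\Theta\Big(\frac{\Delta+\ln(1/\delta)}{\varepsilon}\Big).$$
*In each of the three regimes tabulated in Section 1, also*
$$\max_{\mathbb H}\mathcal M^{(k)}_{ag}(\mathbb H)=\tilde\Theta\Big(\frac{\Delta+\ln(1/\delta)}{\varepsilon^2}\Big).$$

We now state the ingredients of Theorem 4.1. Appendix D combines them.

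### 4.1. Upper Bounds

**Scheme I: labels that record the support.** An off-support label does not need to identify the concept. It is enough for it to record which earlier points lie in the support.

**Theorem 4.3.** *Let $\mathcal Y$ be arbitrary. Partition $\mathcal X$ into $B$ blocks, each identified with $\mathbb N$ or a finite initial segment of it. Every partial class $\mathbb H$ on $\mathcal X$ has a disambiguation with $\mathrm{DS}(\bar{\mathbb H})\le\mathrm{DS}(\mathbb H)+B$ that, for every $j$, uses at most $2^{j-1}$ off-support labels in total on the first $j$ positions of the blocks.*

**Scheme II: votes and random labels.** When $k\ge q$, we extend each concept by a short vote. Wherever the vote is inconclusive, we use a random label indexed by the vote and the point.

**Theorem 4.4.** *If $k\ge q$, then*
$$\Delta(n,d,q,k)=O\Big(d\log(q\rho)\Big(1+\frac{\log\rho}{\log k}\Big)\Big).$$

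Both theorems are proved in Appendix A.

### 4.2. Lower Bounds

A *gadget* $P$ of width $D$ consists of distinct points $x_1,\dots,x_D$ and, for each $i$, two distinct labels $y_i^{-1},y_i^{+1}$. For $a\in\{\pm1\}^D$, let $P[a]$ be the labeling $x_i\mapsto y_i^{a_i}$. The gadget is *binary* if $y_i^{\pm1}=\pm1$ for all $i$.

**Definition 4.5** (Gadget system). A *$(D,R)$-system* is a finite nonempty set $\mathcal P$ of gadgets of width $D$, together with a partition $\Pi_a$ of $\mathcal P$ into *bundles* for each $a\in\{\pm1\}^D$, such that:

1. distinct gadgets in a bundle have no point in common;
2. for independent uniform $P$ and $a$, the bundle of $P$ in $\Pi_a$ has fewer than $R$ gadgets with probability at most $1/8$.

The *class of the system* has one concept $h_{a,B,\omega}$ for each $a$, each $B\in\Pi_a$ and each $\omega\in\{\pm1\}^B$. For every $P\in B$, this concept agrees with $P[a]$ at those points $x_i$ of $P$ for which $a_i=\omega_P$. It is undefined everywhere else.

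Let $\mathbb H^t$ denote the class on $t$ disjoint copies of the domain in which a concept of $\mathbb H$ is chosen independently on each copy.

**Lemma 4.6** (Forcing). *Let $\mathbb H$ be the class of a $(D,R)$-system with $D\ge24$, at most $N$ points and at most $q$ labels. If*
$$R\ge D\log\big(N(q+k)^2\big),\tag{1}$$
*then, for every $t\ge1$, every $k$-disambiguation of $\mathbb H^t$ has Natarajan dimension greater than $Dt/8$.*

The proof is in Appendix B. To apply the lemma, we need systems that have large bundles but whose classes have small dimension.

**Lemma 4.7** (Three systems).

*(i) Spheres. If $D\ge24$ and $\ln N\ge D\ln D$, there is a binary $(D,R)$-system on at most $N$ points with*
$$R=N\exp\big(-10\sqrt{D\ln D\ln N}\big).$$
*In its class, whether $h(x)=h(x')$ is the same for all concepts $h$ defined at both $x$ and $x'$. In particular, the class has DS-dimension at most $1$.*

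*(ii) Polynomials. Let $v\ge1$, let $s=2^{v+1}$, and let $p\ge2^D$ be prime. There is a binary $(D,p^{s-1})$-system on $Dp^s$ points whose class has DS-dimension at most $v$.*

*(iii) Lines. Let $R\ge1$ be an integer, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge\max\{2^D,R\}$. There is a $(D,R)$-system with $DR$ points and $2|\mathbb F|$ labels whose class has DS-dimension at most $2$.*

The constructions are in Appendix C.

## 5. The Label Cost of Optimal Learning

Theorem 4.1 answers Question 2.

**Theorem 5.1.** *Let $\rho\to\infty$, and let $\lambda$ be an integer with $2\le\lambda=o(\log\rho/\log\log\rho)$. Over all partial classes on $n$ points with DS-dimension at most $d$,*
$$\max_{\mathbb H}\mathfrak D_{\lambda d}(\mathbb H)=2^{\rho^{1-o(1)}}.$$
*The upper bound $2^\rho$ holds for every label space, and the lower bound is attained by binary classes.*

Indeed, Theorem 4.3 with at most $d$ blocks of size at most $\lceil\rho\rceil$ gives the upper bound. Theorem 4.1(c) gives the lower bound, since $\lambda\ln(2\lambda)=o(\ln\rho)$.

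On a countable domain, we can add a third equivalent condition to the characterization of Xu et al.

**Theorem 5.2.** *For a partial class $\mathbb H$ on $\mathbb N$ with countably many labels, the following are equivalent:*

1. *$\mathbb H$ is PAC learnable.*
2. *$\mathrm{DS}(\mathbb H)<\infty$.*
3. *$\mathbb H$ has a PAC learnable disambiguation that uses at most $2^{n-1}$ off-support labels on $[n]$, for every $n$.*

*For every $\eta>0$, the equivalence fails if $2^{n-1}$ is replaced by $2^{O(n^{1-\eta})}$.*

The equivalence of 1 and 2 is due to Xu et al. A total class is learnable exactly when its DS-dimension is finite (Brukhim et al., 2022). Hence Theorem 4.3 with one block shows that 2 implies 3, and $\mathrm{DS}(\mathbb H)\le\mathrm{DS}(\bar{\mathbb H})$ shows that 3 implies 2. The last assertion follows from Theorem 3.1.

## 6. Conclusion

The DS-dimension determines the sample complexity of a partial class, but a total class with the same rate may need almost exponentially many labels. Over a wide range of smaller budgets, the worst-case loss in the dimension term is $\Theta(\log(qn/d))$.

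Our bounds are not tight for all parameters. We do not determine $\Delta$ up to constants when $q\le k\le\rho^{o(1)}$, or when $q\le k<2^\rho$ and $\log^2q\cdot\log k\ge\rho^{1-o(1)}$. We also leave open whether Theorem 4.1(b) needs the condition $d\ge\log(1/\eta)$, and what the exact $o(1)$ term in Theorem 5.1 is.

## A. Proofs of the Upper Bounds

### A.1. Properties of Pseudo-cubes

**Lemma A.1.** *Let $C$ be a pseudo-cube on $T$, let $m=|T|$, and let $J\subseteq T$.*

*(i) The projection of $C$ to $J$ is a pseudo-cube. Every nonempty fiber $\{c\in C:c|_J=y\}$ is a pseudo-cube on $T\setminus J$.*

*(ii) $|C|\ge2^m$.*

*(iii) For any fixed function $f$ on $T$, at most an $e^{-m/32}$ fraction of $C$ agrees with $f$ on $5m/8$ or more points.*

*Proof.* Part (i) is immediate from the definition. Draw $c$ uniformly from $C$. Given all other coordinates, $c(x)$ is uniform on at least two values. Hence, given any subset of the other coordinates, it takes each value with probability at most $1/2$.

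Expose the coordinates one at a time. Each vector then has probability at most $2^{-m}$, which proves (ii). The number of agreements with $f$ is stochastically dominated by $\mathrm{Bin}(m,1/2)$, so Hoeffding's inequality proves (iii). $\square$

Part (i) also gives $\mathrm{DS}(\mathbb H^t)\le t\,\mathrm{DS}(\mathbb H)$.

### A.2. Labels that Record the Support

*Proof of Theorem 4.3.* Introduce a new label $\perp_A\notin\mathcal Y$ for every finite $A\subseteq\mathbb N$. If $h$ is undefined at position $j$ of a block, label that point $\perp_A$, where $A\subseteq[j-1]$ is the set of earlier positions of the block that lie in $\operatorname{supp}(h)$. This gives the stated label count.

Let $C\subseteq\bar{\mathbb H}|_T$ be a pseudo-cube. Choose $c=\bar h|_T\in C$ with the largest number of coordinates carrying new labels, and let $J$ be the set of those coordinates.

Suppose that $J$ contains two points $x<x'$ of one block. Let $\bar h'|_T\in C$ differ from $c$ exactly at $x$. Since $\bar h'(x')=\bar h(x')$, the supports of $h$ and $h'$ coincide on the part of the block before $x'$. Then $\bar h'(x)=\bar h(x)$, a contradiction. Thus $|J|\le B$.

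By the choice of $c$, no vector in its fiber over $J$ has a new label outside $J$. This fiber is therefore a pseudo-cube in $\mathbb H|_{T\setminus J}$. Hence $|T|\le\mathrm{DS}(\mathbb H)+B$. $\square$

### A.3. Votes and Random Labels

*Proof of Theorem 4.4.* Let $\mathbb H\subseteq([q]\cup\{\star\})^{[n]}$ be nonempty with DS-dimension at most $d$. The number of partial functions whose support has size at most $8d$ is at most
$$q^{8d}\sum_{i\le8d}\binom{8n}{i}\le M:=(eq\rho)^{8d}.$$

**Step 1: base predictors.** For each $A\subseteq[n]$, fix the rule of Theorem 2.4 for $\mathbb H|_A$, with arbitrary guesses in $[q]$ on inconsistent inputs. Let $S$ be a realizable set of at most $8d$ labeled points. Define $f_S:[n]\to[q]$ to agree with $S$ on its points. At any other point $x$, it uses the rule for the set consisting of $x$ and the points of $S$. The family $\mathcal F$ of these predictors has size at most $M$.

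Fix $h\in\mathbb H$ and draw $8d+1$ i.i.d. points from any distribution on $\operatorname{supp}(h)$, labeled by $h$. Predict each of them from the others. Repeated points are predicted correctly, so at most $d$ predictions are wrong. By exchangeability, some $f\in\mathcal F$ has error at most $1/8$ under this distribution. The minimax theorem then gives a distribution on $\mathcal F$ with
$$\Pr_f[f(x)=h(x)]\ge7/8\qquad\text{for every }x\in\operatorname{supp}(h).$$

Draw $r=\lceil32\ln\rho\rceil$ predictors independently from it. At a given support point, fewer than $3r/4$ of them are correct with probability at most $e^{-r/32}\le d/n$. So, for some choice of $f_1,\dots,f_r$, there are at most $d$ such points.

**Step 2: a small family of extensions.** Let $\mathcal G$ consist of all tuples $g=(f_1,\dots,f_r,\tau)$, where each $f_j\in\mathcal F$ and $\tau$ is a partial function whose support has size at most $d$. Regard $g$ as a partial concept. It equals $\tau$ on $\operatorname{supp}(\tau)$. Elsewhere it takes the label proposed by at least $3r/4$ of the $f_j$, and it is undefined if there is no such label. By Step 1, every $h\in\mathbb H$ is extended by some $g\in\mathcal G$. Also $|\mathcal G|\le M^{r+1}$.

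**Step 3: random labels.** Put
$$b=\max\Big\{d,\Big\lceil\frac{4(r+1)\ln M}{\ln k}\Big\rceil\Big\},\qquad L=\lceil4\log(e\rho)\rceil+1,$$
so that $|\mathcal G|\le k^{b/4}$. It suffices to prove
$$\mathrm{DS}_k(\mathbb H)<m_0:=24b+\log(4L)+32\ln(4M),$$
since $m_0$ has the order stated in the theorem. This is trivial if $b>n$, so assume $b\le n$.

Choose labels $\psi(g,x)\in[k]$ independently and uniformly. The probability that some $L$ distinct members of $\mathcal G$ receive identical labels on some set of $b$ points is at most
$$\binom nb|\mathcal G|^Lk^{-b(L-1)}\le(e\rho)^bk^{-bL/4}\le\big(e\rho\,2^{-L/4}\big)^b<1.$$
Fix $\psi$ for which this does not happen. Let $\bar g$ equal $g$ on its support and $\psi(g,\cdot)$ elsewhere. Send each $h$ to $\bar g$ for some $g$ that extends it. All values lie in $[k]$, so this is a $k$-disambiguation.

**Step 4: bounding the dimension.** Suppose that the functions $\bar g$ realize a pseudo-cube $C$ on a set $T$ of size $m\ge m_0$. For each $c\in C$, fix $g_c$ with $\bar g_c|_T=c$, and let $J_c=T\setminus\operatorname{supp}(g_c)$. Distinct vectors $c$ have distinct $g_c$.

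First consider the vectors with $|J_c|<m/8$. Since $d\le m/24$, at least $5m/6$ coordinates of such a vector are decided by the vote. One of its voters therefore agrees with it on at least $5m/8$ coordinates. By Lemma A.1(iii) and a union bound over $\mathcal F$, these vectors form at most an $Me^{-m/32}\le1/4$ fraction of $C$.

Next fix $J\subseteq T$ of size $b$. Each nonempty fiber of $C$ over $J$ has at least $2^{m-b}$ vectors. By the choice of $\psi$, fewer than $L$ of them satisfy $J\subseteq J_c$. Hence, for uniform $c\in C$,
$$\Pr_c[J\subseteq J_c]\le L2^{b-m}.$$
If $|J_c|\ge m/8$, a uniform $b$-subset of $T$ lies in $J_c$ with probability at least $((m/8-b)/m)^b\ge16^{-b}$. Averaging over $J$ shows that these vectors form at most an $L2^{5b-m}\le1/4$ fraction of $C$.

Every vector falls into one of the two cases, which is a contradiction. $\square$

## B. Proof of the Forcing Lemma

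*Proof of Lemma 4.6.* Suppose that a $k$-disambiguation $\mathcal H$ of $\mathbb H^t$ has Natarajan dimension at most $Dt/8$. It has at most $Nt$ points and at most $q+k$ labels. Theorem 2.5, the inequality $D\ge8e$, and (1) give
$$\log|\mathcal H|\le\frac{Dt}8\log\frac{8eN(q+k)^2}{D}\le\frac{tR}8.\tag{2}$$

**Step 1: most gadgets in a bundle are completed.** Fix $\mathbf a=(a^1,\dots,a^t)$ and $\mathbf B=(B_1,\dots,B_t)$ with $B_j\in\Pi_{a^j}$. Choose $\omega^j\in\{\pm1\}^{B_j}$ independently and uniformly. The concept $(h_{a^j,B_j,\omega^j})_{j\in[t]}$ always has an extension in $\mathcal H$. So we can fix $g_{\mathbf a,\mathbf B}\in\mathcal H$ that extends it with probability at least $1/|\mathcal H|$.

For $P\in B_j$, call $(j,P)$ *bad* if $g_{\mathbf a,\mathbf B}$ differs from $P[a^j]$ somewhere on the $j$th copy of $P$. If it differs at the $i$th point, it can extend the concept only when $\omega^j_P\ne a^j_i$. Different bad pairs impose independent conditions, each of probability $1/2$. Let $\beta_j$ be the number of bad pairs in copy $j$. Then $2^{-\sum_j\beta_j}\ge1/|\mathcal H|$, and (2) gives
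$$\sum_j\beta_j\le tR/8.\tag{3}$$

**Step 2: the same gadgets are completed in many ways.** Draw $P_1,\dots,P_t\in\mathcal P$ and $\mathbf a$ independently and uniformly. Let $B_j$ be the bundle of $P_j$ in $\Pi_{a^j}$. Given $(\mathbf a,\mathbf B)$, the gadget $P_j$ is uniform in $B_j$. The conditional probability that $(j,P_j)$ is bad is therefore
$$\frac{\beta_j}{|B_j|}\le\mathbb 1(|B_j|<R)+\frac{\beta_j}R.$$
By Definition 4.5 and (3), the expected number of indices $j$ with $(j,P_j)$ bad is at most $t/4$.

Fix $P_1,\dots,P_t$ for which the expectation over $\mathbf a$ is at most $t/4$. By Markov's inequality, at least half of all $\mathbf a$ have at most $t/2$ bad indices. Hence some $J\subseteq[t]$ with $|J|\ge t/2$ is the set of non-bad indices for at least a $2^{-t-1}$ fraction of all $\mathbf a$.

**Step 3: shattering.** Project these $\mathbf a$ to the $m=D|J|\ge12t$ coordinates that belong to $J$. We obtain a set $A\subseteq\{\pm1\}^m$ of density at least $2^{-t-1}$. For every $(a^j)_{j\in J}\in A$, some member of $\mathcal H$ agrees with $P_j[a^j]$ on copy $j$, for all $j\in J$.

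If $A$ had VC-dimension at most $m/4$, the Sauer–Shelah lemma and Hoeffding's inequality would bound its density by
$$2^{-m}\sum_{i\le m/4}\binom mi\le e^{-m/8}\le e^{-3t/2}<2^{-t-1}.$$
So $A$ shatters more than $m/4\ge Dt/8$ coordinates. On the corresponding points, $\mathcal H$ realizes every choice from the gadgets' label pairs. This contradicts the assumed bound on its Natarajan dimension. $\square$

## C. Construction of the Gadget Systems

### C.1. Spheres

*Proof of Lemma 4.7(i).* Put $\sigma=\sqrt{D\ln D\ln N}$, so that $\sigma\ge D\ln D$. Let $\ell=\lceil\sigma/\ln D\rceil$, and let $W$ be the largest odd integer with $DW^\ell\le N$. Let $I$ be the set of $W$ consecutive integers centered at $0$.

The squared norm takes at most $\ell W^2$ values on $I^\ell$. So some set $\mathbb S\subseteq I^\ell$ of vectors of equal norm has $|\mathbb S|\ge W^\ell/(\ell W^2)$. The domain is $[D]\times\mathbb S$. A tuple $\mathbf u=(u_1,\dots,u_D)\in\mathbb S^D$ specifies the binary gadget with points $(1,u_1),\dots,(D,u_D)$.

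**Bundles.** For $a\in\{\pm1\}^D$, write $\mathbf u\sim_a\mathbf u'$ if there is $z\in\mathbb Z^\ell$ with $u_i'=u_i+a_iz$ for all $i$. This is an equivalence relation on $\mathbb S^D$. Distinct equivalent tuples have $z\ne0$, so their gadgets share no point.

Since $\|u_i'\|=\|u_i\|$, we have $\langle u_i,z\rangle=-a_i\|z\|^2/2$. Consequently, for all $i,j$,
$$\langle u_i',u_j'\rangle=\langle u_i,u_j\rangle,\qquad\langle u_i,u_j'\rangle=\langle u_i,u_j\rangle-\tfrac12a_ia_j\|z\|^2.\tag{4}$$

**Bundle sizes.** The $\sim_a$-class of $\mathbf u$ is determined by the $\ell$ vectors $(a_iu_i(r))_{i\in[D]}\in I^D$, $r\in[\ell]$, each taken modulo integer multiples of the all-ones vector. Each of them has a representative in $I^D$ with an entry equal to $\min I$. So there are at most $(DW^{D-1})^\ell$ classes. Put
$$R_0=\frac{W^\ell}{8D^\ell(\ell W^2)^D}.$$
For every $a$, the fraction of tuples that lie in classes of size less than $R_0$ is at most
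$$R_0\,(DW^{D-1})^\ell/|\mathbb S|^D\le1/8.$$

By (4), equivalent tuples have the same Gram matrix. By averaging, there is a matrix $\Gamma$ such that a uniform tuple with Gram matrix $\Gamma$ and a uniform $a$ give a class of size less than $R_0$ with probability at most $1/8$. Let $\mathcal P$ consist of the tuples with Gram matrix $\Gamma$, and let $\Pi_a$ be its partition into $\sim_a$-classes. This is a $(D,R_0)$-system.

**The class.** Suppose that a concept $h_{a,B,\omega}$ is defined at $(i,u)$ and $(j,u')$. Its labels there are $a_i$ and $a_j$. If the points lie in the same gadget $P\in B$, then $a_i=a_j=\omega_P$ and $\langle u,u'\rangle=\Gamma_{ij}$. Otherwise (4) applies with $z\ne0$. In both cases,
$$a_i=a_j\quad\Longleftrightarrow\quad\langle u,u'\rangle\le\Gamma_{ij}.\tag{5}$$
The right side depends only on the two points, as claimed.

**Parameters.** Maximality of $W$ gives $D(3W)^\ell>N$. Thus
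$$\ln(N/R_0)\le\ln(8D)+\ell\ln3+\ell\ln D+D\ln\ell+2D\ln W.$$
We have $\ln(8D)\le\sigma$ and $\ell\ln3\le\ell\ln D\le2\sigma$. Also $D\ln W\le D(\ln N)/\ell\le\sigma$. Finally, $\ell\le2Dw$ with $w=\sigma/(D\ln D)$, so $D\ln\ell\le D\ln(2D)+Dw\le3\sigma$. Together these give $R_0\ge Ne^{-10\sigma}$. $\square$

### C.2. Polynomials

*Proof of Lemma 4.7(ii).* For each polynomial $f\in\mathbb F_p[X]$ of degree less than $s$, take a binary gadget with points $(1,f),\dots,(D,f)$. Assign distinct elements $\xi_a\in\mathbb F_p$ to the patterns $a$, and let $\Pi_a$ group the polynomials by the value $f(\xi_a)$. Every bundle has $p^{s-1}$ gadgets.

Let $T$ have $v+1\ge2$ points. If $T$ lies in one gadget, every concept defined on $T$ is constant there. Otherwise $T$ meets two gadgets $f\ne f'$. A concept $h_{a,B,\omega}$ defined on $T$ must then satisfy $f(\xi_a)=f'(\xi_a)$, which leaves at most $s-1$ choices of $a$. Its labels on $T$ are determined by $a$. In both cases fewer than $2^{v+1}$ patterns occur on $T$. $\square$

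### C.3. Lines

*Proof of Lemma 4.7(iii).* Fix $\Xi\subseteq\mathbb F$ of size $R$, and use the domain $[D]\times\Xi$. For each $(\xi,\theta)\in\Xi\times\mathbb F$, take the gadget with points $(1,\xi),\dots,(D,\xi)$ and label pair $(\theta,-1),(\theta,+1)$ at each point. Assign distinct slopes $\alpha_a\in\mathbb F$ to the patterns $a$. Let $\Pi_a$ consist of the lines
$$\{(\xi,\gamma+\alpha_a\xi):\xi\in\Xi\},\qquad\gamma\in\mathbb F.$$
Each line consists of $R$ gadgets with no common points.

Consider three points and the concepts defined on all three. If two of the points have the same $\xi$, their labels are always equal. Otherwise the labels of two of the points determine the line, hence $a$, and hence the label of the third point. In both cases one coordinate is determined by the others, so there is no pseudo-cube on the three points. $\square$

## D. Proofs of the Main Results

*Proof of Theorem 4.1.* A class on fewer than $n$ points can be padded with points at which every concept is undefined. This preserves its DS-dimension and every lower bound on its disambiguations. Put $N=\lfloor\rho\rfloor$.

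**Part (a).** The full binary class on $d$ points gives $\Delta\ge d$. Theorem 4.3, with blocks of size at most $\lfloor\log2k\rfloor$, gives the upper bound.

Now let $k<q$. For $y\in[k+1]$ and $S\subseteq[n]$, let $h_{y,S}$ equal $y$ on $S$ and be undefined elsewhere. This class has DS-dimension $1$. In any $k$-disambiguation, some $y\in[k+1]$ is never used off-support. For this $y$, we have $\bar h_{y,S}^{-1}(y)=S$. So the $\bar h_{y,S}$ are $2^n$ distinct functions with at most $k+1$ labels.

Let $s\ge1$ be their Natarajan dimension. Theorem 2.5 gives
$$n/s\le\log(en/s)+2\log(k+1),$$
and hence $s=\Omega(n/\log2k)$.

**Part (b).** The upper bound follows from Theorem 4.4, since $\log\rho/\log k\le1/\eta$.

For the lower bound, the hypotheses give $\log^2q\le\rho$. If $\rho$ is bounded in terms of $\eta$, then so is $q$, and $\Delta\ge d$ suffices. We may therefore assume that $\rho$ is large in terms of $\eta$.

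Let $v=\lceil\log(1/\eta)\rceil\le d$, let $s=2^{v+1}\ge2/\eta$, and let $D=\lfloor(\log N)/(2s)\rfloor$. By Bertrand's postulate there is a prime $p$ between $\frac12(N/D)^{1/s}$ and $(N/D)^{1/s}$. For large $\rho$, we have $D\ge24$ and $p\ge N^{1/(2s)}\ge2^D$. Lemma 4.7(ii) gives a binary system on at most $N$ points with
$$R=p^{s-1}\ge2^{-s}(N/D)^{1-\eta/2}.$$
Since $\log k\le\rho^{1-\eta}$, condition (1) holds for large $\rho$.

Take $t=\lfloor d/v\rfloor\ge d/(2v)$. The class $\mathbb H^t$ has at most $n$ points and DS-dimension at most $d$. Lemma 4.6 gives
$$\Delta>Dt/8=\Omega_\eta(d\log\rho).$$
This proves the claim if $q<4\rho$.

If $q\ge4\rho$, take a field of characteristic two with $q/4<|\mathbb F|\le q/2$. Put $D=\lfloor(\log q)/2\rfloor$ and $R=\lfloor N/D\rfloor$. For large $\rho$, we have $D\ge24$ and $|\mathbb F|\ge\max\{2^D,R\}$, so Lemma 4.7(iii) applies.

Here $R=\Omega(\rho/\log q)$. The right side of (1) is $O(\log q\cdot\log k)$, because $k\ge q\ge N$. The hypothesis $\log^2q\cdot\log k\le\rho^{1-\eta}$ therefore gives (1) for large $\rho$. Since $d\ge2$, we may take $t=\lfloor d/2\rfloor$. Lemma 4.6 gives $\Delta=\Omega(d\log q)=\Omega(d\log(q\rho))$.

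**Part (c).** Put $D=24\lambda$ and $\sigma=\sqrt{D\ln D\ln N}$. If $\ln N<D\ln D$, then for large enough $C_0$ the threshold in (c) is at most $1$, and there is nothing to prove.

Otherwise let $\mathbb H$ be the class of Lemma 4.7(i). The class $\mathbb H^d$ is binary, has at most $n$ points, and has DS-dimension at most $d$. If $\mathrm{DS}_k(\mathbb H^d)\le\lambda d$, then by Lemma 4.6 condition (1) fails. Hence
$$Ne^{-10\sigma}<D\log\big(N(k+2)^2\big)\le3D\log N\cdot\log(k+2).$$
We have $3D\log N\le2\sigma^2\le e^\sigma$ and $N\ge\rho/2$. It follows that $\log(k+2)\ge\rho e^{-12\sigma}$. Since $\sigma=O(\sqrt{\lambda\ln(2\lambda)\ln\rho})$, this proves (c). $\square$

*Proof of Theorem 3.1.* For each sufficiently large $j$, apply Lemma 4.7(i) with $N=2^j$ and $D=24\lambda_j$, where $\lambda_j=\lceil\sqrt j\rceil$. Place the resulting class inside the interval $I_j=\{2^j,\dots,2^{j+1}-1\}$, and leave its concepts undefined elsewhere. Let $\mathbb H$ be the union of these classes.

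One labeled example identifies the interval of the target concept. By (5), it also determines the label of every other point in the support. This proves the first assertion.

Now take a disambiguation of finite DS-dimension. For all large $j$, its restriction to $I_j$ has DS-dimension at most $\lambda_j$. By the proof of Theorem 4.1(c) with $d=1$, the number $k_j$ of off-support labels that it uses on $I_j$ satisfies
$$\log(k_j+2)\ge2^j\exp\big(-O(j^{3/4}\sqrt{\ln j})\big)=2^{j(1-o(1))}.$$
For large $n$, the set $[n]$ contains an interval $I_j$ with $2^j>n/4$. This proves the second assertion. $\square$
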